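# Electric vehicle charging: a generically hypertranscendental invariant distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A charging station for electric vehicles (EVs) can run short of both parking spaces and power. When both are critically loaded, the Markovian model of Aveklouris, Nakahira, Vlasiou and Zwart is approximated by a reflected diffusion, whose invariant distribution was left open. We prove a limit on how explicit that distribution can be.

Suppose that the ratio of the charging and parking rates lies outside a specified countable set of irrational numbers. Then, in the diffusion limit, neither the stationary density of the number of uncharged EVs nor its characteristic function satisfies an algebraic differential equation. For every ratio, neither satisfies a linear differential equation with polynomial coefficients.

## 1. Introduction

An EV that comes to a charging station needs a free space and a share of the station's power. In [1], shortages of both are combined in one queueing model. If only one resource is scarce, the stationary number of uncharged EVs has an explicit distribution, and these two cases give bounds on the fraction of EVs that leave fully charged. If both resources are critically loaded, the system is approximated by a two-dimensional reflected Ornstein–Uhlenbeck process with piecewise linear drift. The authors of [1] propose deriving its invariant distribution as the way to improve their approximations.

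The closest work on this question is [2], where the diffusion limit is proved and a functional equation for the moment generating function is derived. It is observed there that, even with infinitely many spaces, the joint law cannot be assembled from two distributions as it can in one dimension [4]. Its computation is stated as an open problem.

More is known for Brownian motion with constant drift reflected in a wedge. In [5], the stationary densities that are finite sums of exponentials are characterized. In [3], the parameters for which the Laplace transform satisfies a linear or an algebraic differential equation are determined. That classification starts from a kernel equation and reduces it to a difference equation. We know of no such reduction for the state-dependent drift considered here.

We argue locally instead, at the state where spaces and power run out together. There the density has an expansion containing every power of a logarithm, and we compute the leading logarithmic coefficients exactly. An algebraic differential equation for the density would pass to the generating series of these coefficients. For all but countably many ratios of the rates, including all rational ratios, the arithmetic of the coefficients forbids this. For those ratios, no finite formula built from exponentials, normal distribution functions, parabolic cylinder functions and the like gives the density or its transform.

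Several ingredients are classical. Logarithmic expansions at corners appear in [9, 10], asymptotic expansions are used to exclude linear equations in [7], and the coefficient bounds we need are from [11, 14]. Our contribution is the exact singularity and the argument that connects it to those bounds.

## 2. Model description

The station of [1] has $K$ spaces and enough power to charge $M$ EVs at full speed. Arrivals are Poisson with rate $\lambda$ and are lost when the station is full. Parking times and charging requirements are independent and exponential with rates $\mu>0$ and $\nu>0$. Uncharged EVs share the power equally, and an EV stays until its parking time ends.

Fix **finite** real numbers $\beta,\kappa$ and take
$$\lambda_n=n(\nu+\mu),\qquad M_n=n+\beta\sqrt n,\qquad K_n=\lambda_n/\mu+\kappa\sqrt n .$$
We choose the time unit so that $\nu+\mu=1$. The centered and scaled numbers of uncharged EVs and of all EVs converge [1, 2] to the solution of
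$$
\begin{aligned}
d\hat U&=b_1(\hat U)\,dt+\sqrt2\,dW_1-dY,\\
d\hat Q&=-\mu\hat Q\,dt+\sqrt2\,dW_2-dY,
\end{aligned}
\qquad b_1(x)=-\nu(x\wedge\beta)-\mu x. \tag{1}
$$
Here $\hat Q\le\kappa$, and the nondecreasing process $Y$ grows only when $\hat Q=\kappa$. The standard Brownian motions $W_1,W_2$ have correlation
$$\cos\theta=\frac{\nu+2\mu}{2(\nu+\mu)},\qquad 0<\theta<\frac{\pi}{3}. \tag{2}$$

An analytic function or formal power series $u$ is *D-algebraic* if $P(x,u,u',\dots,u^{(d)})=0$ for some nonzero complex polynomial $P$. Otherwise it is *hypertranscendental*. It is *D-finite* if $P$ can be taken linear and homogeneous in $u,\dots,u^{(d)}$.

The D-algebraic class contains the elementary functions, the normal distribution function $\Phi$, and the Bessel, parabolic cylinder and hypergeometric functions with fixed parameters. It is closed under arithmetic operations, composition, inversion, differentiation and indefinite integration [13]. The D-finite class is closed under sums, products, differentiation and rational substitution [15].

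## 3. Main results

We first describe the invariant distribution near the state $(\beta,\kappa)$ and then draw the consequences. Proofs are given in Section 5.

### 3.1 The invariant density

**Proposition 3.1.** *The process (1) has a unique invariant distribution $\Pi$, and $\Pi$ has sub-Gaussian tails. Its density $p(x,y)$ is positive and $C^1$ on $\{y\le\kappa\}$. Away from $x=\beta$, it is analytic up to the boundary $y=\kappa$. The density $f$ of $\hat U(\infty)$ and the function $\sigma(x)=p(x,\kappa)$ satisfy*
$$f'=b_1f-\sigma. \tag{3}$$

Up to normalization, $\sigma$ is the density of $\hat U(\infty)$ given that the station is full.

The two cases behind the bounds of [1] correspond to infinite parameters. For $\kappa=\infty$, the density $f\propto\exp\int b_1$ is piecewise normal. For $\beta=\infty$,
$$f(x)\propto e^{-x^2/2}\,\Phi\big((\kappa-x)\sqrt{\mu/\nu}\big).$$
Both are piecewise D-finite.

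### 3.2 The singularity

For $k\ge1$, define
$$\gamma_k=\cos\theta-\frac1{2k-1}+\frac{\sin^2 (2k\theta)}{2k(2k-1)\sin^2\theta}. \tag{4}$$
These numbers are positive, since $\gamma_1=(2\cos\theta-1)(1+\cos\theta)$ and $\gamma_k>\frac12-\frac13$ for $k\ge2$.

**Theorem 3.2.** *As $s\to0^\pm$, there are asymptotic expansions to all orders*
$$\sigma(\beta+s)\sim\sum_{m\ge0}\ \sum_{0\le k\le m/2}a^\pm_{m,k}\,s^m\log^k|s|,$$
*which may be differentiated term by term. For each $m$, we have $a^+_{m,\lfloor m/2\rfloor}=a^-_{m,\lfloor m/2\rfloor}$. Moreover,*
$$a_k:=a^\pm_{2k,k}=\frac{\sigma(\beta)}{k!}\Big(\frac{\nu}{4\pi\sin\theta}\Big)^k\gamma_1\cdots\gamma_k>0. \tag{5}$$

The parameters $\beta$ and $\kappa$ enter (5) only through the factor $\sigma(\beta)$. This allows us to treat all finite $\beta,\kappa$ without solving for $p$.

### 3.3 Hypertranscendence

Let $\varphi(\omega)=\mathbb E[e^{i\omega\hat U(\infty)}]$. This function is entire, so the statements below also apply to the moment generating function.

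**Theorem 3.3.** *Let $\beta,\kappa$ be finite, and let $I$ be a nonempty open interval not containing $\beta$.*

1. *For all $\mu,\nu>0$, none of $\sigma$, $f$ and $\varphi$ is D-finite on $I$.*
2. *If $\theta/\pi$ is irrational, none of them is D-algebraic on $I$. In addition, $p$ satisfies no nonzero polynomial equation $P(x,y,p,\partial_xp,\dots,\partial_x^dp)=0$ on any nonempty open subset of $\{x\ne\beta,\ y<\kappa\}$.*

The condition in part 2 fails for only countably many values of $\nu/\mu$, and all of them are irrational. Indeed, if $\theta/\pi$ is rational, then $2\cos\theta=1+\mu/(\nu+\mu)$ is an algebraic integer in $(1,2)$, so it is not rational.

### 3.4 Example and discussion

The numerical study in [1] takes $\nu=\mu$. Then $\cos\theta=3/4$ and
$$\gamma_1=\frac78,\qquad\gamma_2=\frac{329}{768},\qquad\gamma_3=\frac{6307}{10240}.$$
By (3) and (5),
$$f'''(\beta+s)=-\frac{\sqrt7\,\sigma(\beta)}{8\pi}\log|s|+O(1).$$
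This already excludes any formula that is smooth up to $\beta$ from one side, such as a finite piecewise normal mixture.

Hypertranscendence comes from the prime $2$. The denominator of $\gamma_k$ is divisible by $2^{4k-1}$, so that of $\gamma_1\cdots\gamma_k$ is divisible by $2^{2k^2+k}$. In a D-algebraic series with rational coefficients, this exponent can grow only linearly in $k$.

## 4. Discussion and extensions

The proofs use only $\mu,\nu>0$ and $0<\theta<\pi/3$, and not the relation (2) or the normalization $\nu+\mu=1$. They therefore also cover the diffusion obtained by multiplying the variance of the arrival noise by $c_a^2\ge1$. In that case $\cos\theta=(c_a^2+\mu)/(c_a^2+1)$, and a time change restores the form (1).

Theorem 3.3 concerns the distribution as a function of the state or of the transform variable. It does not exclude infinite series or general integral representations. Nor does it exclude a formula for a single performance measure as a function of $(\beta,\kappa)$. For rational $\theta/\pi$ we prove only part 1, and hypertranscendence remains open there.

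## 5. Proofs

### 5.1 Proof of Proposition 3.1

**Existence and tails.** The process $\hat Q$ is a reflected Ornstein–Uhlenbeck process with a truncated normal invariant law. The difference $V=\hat Q-\hat U$ has no reflection term, and its drift is $\nu((\hat Q-V)\wedge\beta)-\mu V$. For two solutions driven by the same noise, $|\hat Q-\hat Q'|$ decays at least at rate $\mu$, and
$$\tfrac{d}{dt}|V-V'|\le\nu|\hat Q-\hat Q'|-\mu|V-V'|.$$
Hence (1) is Feller and has at most one invariant distribution.

Write
$$L=\partial_x^2+2\cos\theta\,\partial_x\partial_y+\partial_y^2+b_1\partial_x-\mu y\,\partial_y .$$
Call a smooth function $g$ *admissible* if $g_x+g_y=0$ on $y=\kappa$. The function $\Psi=(y-x)^2+A(\kappa-y)^2$ is admissible. Since $v((y-v)\wedge\beta)\le v(y\wedge\beta)$ for all real $v$, we have $L\Psi\le C-c\Psi$ for large $A$. It follows that $Le^{\varepsilon\Psi}\le C-e^{\varepsilon\Psi}$ for small $\varepsilon>0$.

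Itô's formula and the Krylov–Bogoliubov argument give an invariant $\Pi$ with $\int e^{\varepsilon\Psi}d\Pi<\infty$. It puts no mass on $y=\kappa$, and
$$\int Lg\,d\Pi=0\quad\text{for every admissible $g$ with compact support.} \tag{6}$$

**An integral equation.** Put $\delta=\theta/2$ and
$$z=re^{i\alpha}=\frac{x-\beta+(\kappa-y)e^{i\theta}}{\sin\theta}.$$
The state space becomes the closed upper half-plane $\mathbb H$, and $x-\beta=r\sin(\theta-\alpha)$. The direction of reflection becomes $ie^{i\delta}$. Identifying vectors with complex numbers, we have $L=\Delta+b\cdot\nabla$ with
$$b=b^{(0)}+b^{(1)},\qquad b^{(1)}(z)=\ell(z)+\frac{\nu}{\sin\theta}(x-\beta)^+, \tag{7}$$
where $b^{(0)}$ is constant and $\ell$ is real-linear. The Jacobian is constant, and we keep the names $\Pi$ and $p$.

Define
$$G(z,w)=-\frac1{2\pi}\operatorname{Re}\big[\log(z-w)+e^{-i\theta}\log(z-\bar w)\big],\qquad \arg(z-\bar w)\in[0,\pi].$$
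For real $z$, the derivative of $G$ in $z$ in the direction $ie^{i\delta}$ vanishes, because $ie^{-i\delta}/(z-\bar w)$ is minus the conjugate of $ie^{i\delta}/(z-w)$. So if $\zeta$ is smooth with compact support in the interior of $\mathbb H$, then $g=\int G(\cdot,w)\zeta(w)\,dA(w)$ is admissible and $\Delta g=-\zeta$. Here $dA$ denotes area.

Let $\chi$ be an admissible cutoff, for example $\chi_1(x-y)\chi_2(y)$ with $\chi_2$ constant near $\kappa$. Applying (6) to $\chi g$ shows that $\chi\Pi$ has density
$$w\mapsto\int\big[G\,L\chi+(2\nabla\chi+\chi b)\cdot\nabla_zG\big]\,\Pi(dz).$$
In the interior of $\{\chi=1\}$ relative to $\mathbb H$, this reads
$$p=R+T(\chi bp), \tag{8}$$
where
$$T\psi(w)=-\frac1{2\pi}\operatorname{Re}\int_{\mathbb H}\psi(z)\Big[\frac1{z-w}+\frac{e^{-i\theta}}{z-\bar w}\Big]dA(z).$$
The term $R$ collects the contributions involving derivatives of $\chi$. It is smooth up to the boundary, with derivatives locally bounded by multiples of $\Pi(\operatorname{supp}\chi)$.

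**Regularity.** For data supported in a fixed compact subset of $\mathbb H$, the operator $T$ is bounded between the following spaces, with local norms on the right:
$$\text{measures}\to L^{3/2},\qquad L^{3/2}\to L^4,\qquad L^4\to C^{0,1/2},\qquad C^{j,1/2}\to C^{j+1,1/2}.$$
The first two bounds are Young's inequality. The other two are the Hölder estimates for the Cauchy transform [16, Chapter I], which hold up to the boundary on each side of the real line.

Iterate (8) with nested cutoffs. Since $b$ is Lipschitz, we obtain $p\in C^{1,1/2}$ locally on $\mathbb H$. Off the ray $\alpha=\theta$ the drift is affine, so $p$ is $C^\infty$ there, up to the boundary.

The same iteration gives, for $0<\varepsilon\le(1+|w|)^{-1}$,
$$|\nabla^jp(w)|\le C_j\,\varepsilon^{-j-2}\,\Pi(|z-w|<\varepsilon). \tag{9}$$
This holds for $j\le1$ everywhere, and for all $j$ if the disc misses the ray. To see this, dilate the disc to radius one. Admissibility is preserved, and the new drift $\varepsilon b$ is uniformly bounded and Lipschitz. It is affine if the disc misses the ray. For cutoffs that vanish near the boundary, the second term of $G$ is omitted.

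Integrating by parts in (6) gives, for $x\ne\beta$,
$$p_{xx}+2\cos\theta\,p_{xy}+p_{yy}-(b_1p)_x+\mu(yp)_y=0, \tag{10}$$
$$p_y+(2\cos\theta-1)p_x+\mu\kappa p=0\quad\text{on }y=\kappa. \tag{11}$$
By continuity, (11) also holds at $x=\beta$. A smooth solution of an elliptic equation with analytic coefficients, subject to an analytic nontangential derivative condition on a flat boundary, is analytic up to that boundary [12, Section 6.7]. This proves the analyticity claim.

**Positivity.** In the interior, $\Delta p-b\cdot\nabla p=(\operatorname{div}b)\,p$ in the sense of distributions. The right side is locally bounded and nonpositive, so $p$ is a $W^{2,2}_{\rm loc}$ supersolution. The strong maximum principle [8] gives $p>0$ in the interior. At a boundary zero we would have $p_x=0$, and Hopf's lemma would give $p_y<0$. This contradicts (11).

**The marginal.** By (9) and the tail bound, we may integrate (10) over $y\le\kappa$. Using (11), we get $f''-(b_1f)'+\sigma'=0$ for $x\ne\beta$. The function $f'-b_1f+\sigma$ is continuous and vanishes at $\pm\infty$, which proves (3). ∎

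We record a consequence of (9) and (3). Each derivative of $\sigma$ and $f$ grows at most like a power of $1/|x-\beta|$ near $\beta$, and decays faster than every power of $|x|$ at infinity.

### 5.2 Proof of Theorem 3.2

Let $D=\mathbb H\cap\{|z|<1\}$ and $T_D\psi=T(\mathbf 1_D\psi)$. Taking $\chi=1$ on a neighborhood of $\bar D$ in (8) gives
$$p=R+T_D(bp), \tag{12}$$
with a new $R$ that is smooth near $0$. Put $h_j(w)=\operatorname{Re}(e^{i\delta}w^j)$. For $|w|<|z|$,
$$\frac1{z-w}+\frac{e^{-i\theta}}{z-\bar w}=2e^{-i\delta}\sum_{j\ge0}z^{-j-1}h_j(w). \tag{13}$$

Below, *homogeneous* means positively homogeneous and continuous on $\mathbb H\setminus\{0\}$, and polynomials are polynomials in $z,\bar z$. For homogeneous $\psi$, define
$$\Lambda_j(\psi)=\frac1\pi\operatorname{Re}\int_0^\pi\psi(e^{i\alpha})\,e^{-i((j+1)\alpha+\delta)}\,d\alpha .$$

**Lemma 5.1.**

(a) *Let $\psi$ be homogeneous of integer degree $m-1\ge0$, and let $k\ge0$. Up to a convergent power series, $T_D(\psi\log^k|z|)(w)$ equals, near $0$,*
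$$\frac{\Lambda_m(\psi)}{k+1}\,h_m(w)\log^{k+1}|w|+\sum_{l=0}^k u_l(w)\log^l|w|,$$
*where each $u_l$ is homogeneous of degree $m$.*

(b) *If $\psi$ in (a) is a polynomial, then $\Lambda_m(\psi)=0$ and $u_k$ is a polynomial.*

(c) *If $|\psi|\le C|z|^{N+1/2}$ on $D$ for an integer $N\ge0$, then $T_D\psi$ is a polynomial plus $O(|w|^{N+3/2})$.*

*Proof.* (a) Split the integral at $|z|=2|w|$. In the inner part, rescaling $z$ by $|w|$ gives terms of the form $u_l\log^l|w|$ with $l\le k$. By (13), the outer part is
$$-\sum_{j\ge0}\Lambda_j(\psi)\,h_j(w)\int_{2|w|}^1r^{m-j-1}\log^kr\,dr .$$
The term $j=m$ gives the stated multiple of $\log^{k+1}|w|$, together with lower powers. For $j\ne m$, the upper limits give a convergent power series. The lower limits give $h_j(w)(2|w|)^{m-j}$ times polynomials of degree at most $k$ in $\log|w|$, whose coefficients are bounded in $j$. Their sum converges geometrically.

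(b) For $\psi=z^j\bar z^{\,m-1-j}$ with $0\le j<m$, the integrand in $\Lambda_m$ is a multiple of $e^{2i(j-m)\alpha}$, whose integral over $[0,\pi]$ is zero. Thus the term $j=m$ in (a) is absent, and that computation shows that the top coefficient $u_k$ is the same for every $k$. For $k=0$, the function $T_D\psi$ is smooth near $0$ by the mapping properties of $T$. Hence $u_0$ is smooth at $0$ and homogeneous, so it is a polynomial.

(c) Subtract the terms $j\le N+1$ of (13) from the kernel. Their integrals against $\psi$ converge and form a polynomial. In what remains, the region $|z|<2|w|$ contributes $O(|w|^{N+3/2})$ by scaling. The rest of $D$ contributes at most $C|w|^{N+2}\int_{2|w|}^1r^{-3/2}dr=O(|w|^{N+3/2})$. ∎

**Existence of the expansion.** We claim that for every $N$,
$$p=p_0+\dots+p_N+O(|z|^{N+1/2}), \tag{14}$$
where $p_m$ is a polynomial in $\log|z|$ with coefficients homogeneous of degree $m$. For $N=0$, take $p_0=p(0)$. Given (14), and with $p_{-1}=0$,
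$$bp=\sum_{m=0}^N\big(b^{(0)}p_m+b^{(1)}p_{m-1}\big)+O(|z|^{N+1/2}).$$
Then (12) and Lemma 5.1(a),(c) give (14) for $N+1$. The terms of such an expansion are unique. Hence, for $m\ge1$, the term $p_m$ is a polynomial plus the degree-$m$ terms that Lemma 5.1(a) produces from
$$b^{(0)}p_{m-1}+b^{(1)}p_{m-2}. \tag{15}$$

**The highest logarithms.** We show by induction that $p_m$ has degree at most $\lfloor m/2\rfloor$ in $\log|z|$, and that the coefficient $e_m$ of that power is a polynomial. We also show that $e_{2k}=c_kh_{2k}$ for constants $c_k$. For $m=0$ this holds with $c_0=p(0)/\cos\delta$.

Let $m=2k+1$. The highest possible power in (15) is $\log^k|z|$, and its coefficient $b^{(0)}e_{2k}$ is a polynomial. By Lemma 5.1(b), it creates no higher power and contributes a polynomial to $e_m$. Lower powers contribute only a multiple of $h_m$ to $e_m$.

Let $m=2k\ge2$. The highest possible power in (15) is $\log^{k-1}|z|$, so
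$$e_{2k}=\tfrac1k\,\Lambda_{2k}\big(b^{(0)}e_{2k-1}+b^{(1)}e_{2k-2}\big)\,h_{2k}.$$
By Lemma 5.1(b), only the term $(x-\beta)^+$ in (7) contributes. Therefore $c_k=\nu J_m\,c_{k-1}/(\pi k\sin\theta)$, where
$$
\begin{aligned}
J_m&=\int_0^\theta\sin(\theta-\alpha)\cos((m-2)\alpha+\delta)\cos((m+1)\alpha+\delta)\,d\alpha\\
&=\frac12\int_0^\theta\sin(\theta-\alpha)\big[\cos3\alpha+\cos((2m-1)\alpha+\theta)\big]d\alpha .
\end{aligned}
$$
For $j>1$ and real $c$,
$$\int_0^\theta\sin(\theta-\alpha)\cos(j\alpha+c)\,d\alpha=\frac{\cos c\cos\theta-j\sin c\sin\theta-\cos(j\theta+c)}{j^2-1}.$$
Applying this twice gives
$$J_m=\frac{\cos\theta\sin^2\theta}{4}+\frac{\sin^2 (m\theta)-m\sin^2\theta}{4m(m-1)}=\frac{\sin^2\theta}{4}\,\gamma_k .$$
This completes the induction, with $c_k=\nu\sin\theta\,\gamma_k\,c_{k-1}/(4\pi k)$.

On the boundary, $z=s/\sin\theta$ and $h_{2k}(z)=z^{2k}\cos\delta$. Restricting (14) to the boundary gives the expansions and (5). The top coefficients agree on the two sides because each $e_m$ is a polynomial. Termwise differentiation follows from the next lemma and the last paragraph of Section 5.1. ∎

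### 5.3 Three lemmas

Call a smooth function $u$ on $(0,r_0)$ *tame* if it has the following two properties as $r\downarrow0$:

- It has an asymptotic expansion $\sum_{m\ge m_0}r^mP_m(\log r)$ with polynomials $P_m$.
- Each of its derivatives grows at most like a power of $1/r$.

**Lemma 5.2.** *If $u$ is tame, then $u'$ is tame, and its expansion is obtained by termwise differentiation.*

*Proof.* Let $E$ be the remainder after the terms with $m\le N$. Then $E=O(r^N)$ and $E''=O(r^{-C})$, with an exponent $C$ independent of $N$. Taylor's formula with step $r^{N/2}$ gives $E'=O(r^{N/2-C})$. Since $N$ is arbitrarily large, the claim follows. ∎

**Lemma 5.3.** *Let $u$ be analytic and tame, with $u\sim\sum_{m\ge0}\sum_{k\le m/2}d_{m,k}\,r^m\log^kr$. Put $F(t)=\sum_k d_{2k,k}\,t^k$. If $u$ is D-algebraic, so is $F$. If $u$ is D-finite, then $F$ is a polynomial.*

*Proof.* Write $t=r^2\log r$, so that $r^m\log^kr=r^{m-2k}t^k$. This identifies the formal expansions of the given shape with the ring $\mathbb C[[r,t]]$. The operator $\vartheta=r\,d/dr$ acts on this ring as
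$$r\partial_r+(2t+r^2)\partial_t .$$
It preserves the ideal generated by $r$. Modulo that ideal, $\vartheta$ becomes $2t\partial_t$ and the expansion of $u$ becomes $F$.

Write the equation for $u$ as $P(r,u,\vartheta u,\dots,\vartheta^du)=0$, with $P$ not divisible by $r$. By Lemma 5.2, the expansion of $u$ satisfies the same equation in $\mathbb C[[r,t]]$. Reducing modulo $r$ gives the nontrivial equation
$$P\big(0,F,(2t\partial_t)F,\dots,(2t\partial_t)^dF\big)=0 .$$
In the linear case, this says that $P_0(2k)\,d_{2k,k}=0$ for all $k$, where $P_0$ is a nonzero polynomial in one variable. Then only finitely many $d_{2k,k}$ are nonzero. ∎

We use two published results about a D-algebraic formal series $\sum d_kt^k$.

- **Maillet [11].** If the $d_k$ are complex, then $|d_k|\le C(k!)^{C}$ for some $C$.
- **Sibuya and Sperber [14].** If the $d_k$ lie in a number field and $|\cdot|_v$ is a non-archimedean absolute value on it, then $|d_k|_v\le C^{k+1}$ for some $C$.

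**Lemma 5.4.** *Suppose that $\theta/\pi$ is irrational. Let $n_k$ be nonzero rationals whose numerators and denominators are $e^{O(k\log k)}$. Then $\sum_{k\ge1}n_k\gamma_1\cdots\gamma_k\,t^k$ is not D-algebraic.*

*Proof.* Let $q=e^{i\theta}$, which is not a root of unity. Then
$$\gamma_k=\frac{q+q^{-1}}2-\frac1{2k-1}+\frac1{2k(2k-1)}\Big(\frac{q^{2k}-q^{-2k}}{q-q^{-1}}\Big)^2, \tag{16}$$
so the coefficients $d_k=n_k\gamma_1\cdots\gamma_k$ lie in $\mathbb Q(q)$. This field has an absolute value with $|q|_v>1$:

- If $q$ is transcendental, use the embedding into $\mathbb C$ that sends $q$ to $2$.
- If $q$ is an algebraic integer, Kronecker's theorem gives a conjugate of modulus greater than one.
- If $q$ is algebraic but not an algebraic integer, some non-archimedean absolute value has $|q|_v>1$.

Suppose that the series is D-algebraic. The coefficients of its differential equation solve a homogeneous linear system over $\mathbb Q(q)$, so they can be chosen in $\mathbb Q(q)$. Every embedding into $\mathbb C$ therefore maps the series to a D-algebraic one. In each of the three cases, one of the cited results gives $\log|d_k|_v\le Ck\log k$ for large $k$.

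On the other hand, the first two terms of (16) have $v$-size at most polynomial in $k$, while the last has size at least $|q|_v^{4k}k^{-C}$ for large $k$. Thus $|\gamma_k|_v\ge|q|_v^{3k}$ for large $k$. No $\gamma_k$ is zero, and $\log|n_k|_v=O(k\log k)$. Hence $\log|d_k|_v\ge ck^2$ for some $c>0$ and all large $k$, a contradiction. ∎

### 5.4 Proof of Theorem 3.3

**The densities.** By analyticity, an equation for $\sigma$ on $I$ holds on the whole half-line $x>\beta$ or $x<\beta$ that contains $I$. Apply Lemma 5.3 to $u(r)=\sigma(\beta\pm r)$, for which $F(t)=\sum_k a_kt^k$.

All $a_k$ are positive, so $\sigma$ is not D-finite. If $\theta/\pi$ is irrational, rescale $F$ and $t$ and apply Lemma 5.4 with $n_k=1/k!$. It shows that $F$, and hence $\sigma$, is not D-algebraic. Both conclusions pass to $f$, because $\sigma=b_1f-f'$ and $b_1$ is affine on $I$.

Given an equation for $p$ as in part 2, remove all factors $y-\kappa$ from $P$. By analyticity, the equation holds on all of $\{x>\beta,\ y\le\kappa\}$ or on all of $\{x<\beta,\ y\le\kappa\}$. Setting $y=\kappa$ gives a nontrivial equation for $\sigma$, which we have just excluded.

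**The characteristic function.** We carry the singularity over to large $\omega$. Note that $b_1(\beta+s)=b_1(\beta)-(\nu+\mu)s+\nu s^+$. Repeated integration of (3) gives
$$f(\beta+s)\sim f(\beta)+\sum_{m\ge1}\ \sum_{k\le(m-1)/2}f^\pm_{m,k}\,s^m\log^k|s| .$$
For $k\ge1$, compare the coefficients of $s^{2k}\log^k|s|$ and of $s^{2k+1}\log^k|s|$ in (3):
$$(2k+1)f^\pm_{2k+1,k}=-a_k,\qquad (2k+2)f^\pm_{2k+2,k}=b_1(\beta)f^\pm_{2k+1,k}-a^\pm_{2k+1,k}.$$
By Theorem 3.2, neither quantity depends on the sign.

Put $f_o(s)=f(\beta+s)-f(\beta-s)$ for $s>0$. This function is tame. Its expansion consists of multiples of $s$ and $s^2$ and, for each $k\ge1$, the following terms:

- $s^{2k+1}$ times a polynomial of degree $k$ in $\log s$, with leading coefficient $-2a_k/(2k+1)$;
- $s^{2k+2}$ times a polynomial of degree at most $k-1$ in $\log s$.

Consider
$$S(\omega)=\frac{e^{-i\beta\omega}\varphi(\omega)-e^{i\beta\omega}\varphi(-\omega)}{2i}=\int_0^\infty f_o(s)\sin(\omega s)\,ds .$$
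Let $\chi$ be a smooth cutoff equal to $1$ near $0$. As $\omega\to\infty$, we have [6, Chapter II]
$$\int_0^\infty\chi(s)s^a\sin(\omega s)\,ds=\Gamma(a+1)\cos\Big(\frac{\pi a}2\Big)\omega^{-a-1}+O(\omega^{-N}) \tag{17}$$
for every $N$, locally uniformly in $\operatorname{Re}a>-1$. Differentiating in $a$ gives the corresponding formula for $s^a\log^js$.

Subtract from $f_o$ a long partial sum of its expansion, multiplied by $\chi$. By Lemma 5.2, the remainder has as many derivatives vanishing at $0$ as we wish, and its derivatives decay rapidly at infinity. Integration by parts shows that its contribution to $S$ is of arbitrarily high order in $1/\omega$. We may therefore transform the expansion term by term.

Write $r=1/\omega$. The cosine in (17) has a simple zero at each odd integer, so the terms contribute as follows:

- The term $s$ contributes nothing, and the term $s^2$ contributes $c\,r^3$ for some constant $c$.
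- The terms of degree $2k+1$ contribute $r^{2k+2}$ times a polynomial of degree $k-1$ in $\log r$, with leading coefficient $(-1)^k\pi k\,(2k)!\,a_k$.
- The terms of degree $2k+2$ contribute $r^{2k+3}$ times a polynomial of degree at most $k-1$ in $\log r$.

All derivatives of $S$ are bounded, so $u(r)=r^{-4}\big(S(1/r)-cr^3\big)$ is tame. Its expansion has the shape required in Lemma 5.3, with
$$tF(t)=\pi\sum_{k\ge1}(-1)^k\,k\,(2k)!\,a_k\,t^k .$$
This series is not a polynomial. If $\theta/\pi$ is irrational, it is not D-algebraic, by (5) and Lemma 5.4.

Finally, if the entire function $\varphi$ were D-finite or D-algebraic on $I$, it would be so everywhere. By the closure properties in Section 2, $u$ would have the same property, contradicting Lemma 5.3. ∎

## References

[1] A. Aveklouris, Y. Nakahira, M. Vlasiou, and B. Zwart. Electric vehicle charging: a queueing approach. *SIGMETRICS Performance Evaluation Review*, 45(2), 2017. arXiv:1712.08747.

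[2] A. Aveklouris, M. Vlasiou, and B. Zwart. Bounds and limit theorems for a layered queueing model in electric vehicle charging. *Queueing Systems*, 93, 2019. arXiv:1810.05473.

[3] M. Bousquet-Mélou, A. Elvey Price, S. Franceschi, C. Hardouin, and K. Raschel. On the stationary distribution of reflected Brownian motion in a wedge: differential properties. arXiv:2101.01562.

[4] S. Browne and W. Whitt. Piecewise-linear diffusion processes. In *Advances in Queueing*. CRC Press, 1995.

[5] A. B. Dieker and J. Moriarty. Reflected Brownian motion in a wedge: sum-of-exponential stationary densities. *Electronic Communications in Probability*, 14, 2009.

[6] A. Erdélyi. *Asymptotic Expansions*. Dover, 1956.

[7] P. Flajolet, S. Gerhold, and B. Salvy. On the non-holonomic character of logarithms, powers, and the $n$th prime function. *Electronic Journal of Combinatorics*, 11(2), 2005.

[8] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2nd edition, 1983.

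[9] V. A. Kondrat'ev. Boundary problems for elliptic equations in domains with conical or angular points. *Transactions of the Moscow Mathematical Society*, 16, 1967.

[10] R. S. Lehman. Developments at an analytic corner of solutions of elliptic partial differential equations. *Journal of Mathematics and Mechanics*, 8, 1959.

[11] E. Maillet. Sur les séries divergentes et les équations différentielles. *Annales Scientifiques de l'École Normale Supérieure*, 20, 1903.

[12] C. B. Morrey. *Multiple Integrals in the Calculus of Variations*. Springer, 1966.

[13] L. A. Rubel. A survey of transcendentally transcendental functions. *American Mathematical Monthly*, 96, 1989.

[14] Y. Sibuya and S. Sperber. Arithmetic properties of power series solutions of algebraic differential equations. *Annals of Mathematics*, 113, 1981.

[15] R. P. Stanley. Differentiably finite power series. *European Journal of Combinatorics*, 1, 1980.

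[16] I. N. Vekua. *Generalized Analytic Functions*. Pergamon, 1962.
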